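# Bounding the Shapley Effects of Inert Inputs in High-Dimensional Emulation and Regression Settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of hundreds of inputs often depends on only some of them. Under dependence, the remaining inert inputs can still have positive Shapley effects. This article determines how large their combined share of the variance can be. Suppose there are $d$ active and $p-d$ inert inputs, and that the partial maximal correlation between the two blocks is at most $\rho$. As $m=\min(d,p-d)$ grows, the largest share over all input distributions and all square-integrable functions is asymptotic to $\sin^2\min\{\rho\log m/(2\pi),\,\pi/2\}$. Gaussian linear models attain this value asymptotically. Thus inert inputs that are almost independent of the active inputs can receive almost all of the variance, and the threshold is $\rho\log m=\pi^2$. The article also gives explicit bounds in finite dimension, bounds the error caused by discarding inert inputs, and removes the dependence on dimension for Gaussian copulas with well-conditioned inert inputs.

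## 1 Introduction

Shapley effects (Owen, 2014; Song et al., 2016) divide the variance of a function's output among its inputs, and the shares remain nonnegative when the inputs are dependent. Horiguchi and Pratola (2023) estimate them in high dimension with Bayesian Additive Regression Trees (BART; Chipman et al., 2010). Their consistency theory allows dependent inputs and assumes that only $d$ of the $p$ inputs are active. Their largest experiment has 250 active and 250 inert inputs, all independent, and the estimated Shapley effects separate the two groups. Their experiment on correlation has three inputs, all active. These two experiments suggest a question. If many inert inputs are weakly correlated with many active inputs, do the inert inputs still receive only a small share of the variance?

It is well known that an inert input can have a positive Shapley effect. If $f(x)=x_1$ and $(X_1,X_2)$ is Gaussian with correlation $\rho$, then the second input receives the share $\rho^2/2$ (Owen and Prieur, 2017; Iooss and Prieur, 2019). Grömping (2007) discusses the same behavior in linear regression, and Verdinelli and Wasserman (2024) give examples with perfectly dependent inputs. Herin et al. (2024) and Cho and Joseph (2026) respond by proposing other indices. To our knowledge, this literature does not determine how the share behaves when the correlation is weak and the dimension is large.

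One might expect a bound of order $\rho^2$ in every dimension, since the inert inputs together can explain at most a fraction $\rho^2$ of the variance. This article shows that there is no such bound. The largest share is asymptotically

$$\sin^2\left(\min\left\{\frac{\rho\log m}{2\pi},\ \frac{\pi}{2}\right\}\right),\qquad m=\min(d,p-d).$$

The logarithm comes from triangular truncation of matrices (Kwapień and Pełczyński, 1970), whose norm in dimension $k$ is asymptotic to $\pi^{-1}\log k$ (Angelos et al., 1992). The closest mathematical work concerns one fixed ordering of the coordinates. It includes the logarithmic sensitivity of the Cholesky factor (Edelman and Mascarenhas, 1995) and the similarity theory of nests (Davidson, 1984; Larson, 1985). Shapley effects involve nonlinear conditional expectations and an average over all orderings. We show that nonlinearity does not change the asymptotic worst case, and that the averaging replaces $\log m$ by $\frac12\log m$.

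Section 2 reviews Shapley effects and maximal correlation. Section 3 states the main results. Section 4 constructs the extremal examples, and Section 5 discusses what remains open. The remaining proofs are in the Supplementary Material.

## 2 Review

Let $X\sim\mu$ take values in $[0,1]^p$. Partition $[p]$ into a set $A$ of $d$ active inputs and a set $B$ of $p-d$ inert inputs, and let $m=\min(d,p-d)\ge1$. For $P\subseteq[p]$, let $L^2_P$ be the space of square-integrable functions of $X_P$, and let $E_P$ be conditional expectation given $X_P$. Norms of functions are taken in $L^2(\mu)$, and $\mathbb V$ denotes variance. The function of interest lies in $L^2_A$.

None of our quantities changes under one-to-one transformations of the individual inputs. We therefore represent a Gaussian copula by a Gaussian vector, which is always assumed nonsingular. A *Gaussian linear model* is such a vector together with a linear function of $X_A$.

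### 2.1 Shapley effects

Given an ordering of the inputs, let $\Delta_j=E_{Q\cup\{j\}}-E_Q$, where $Q$ is the set of predecessors of $j$. The $\Delta_j$ are orthogonal projections with mutually orthogonal ranges. The $j$th Shapley effect is

$$S_j(f)=\mathbb E\,\|\Delta_jf\|^2,$$

where $\mathbb E$ averages over a uniformly random ordering. Such an ordering can be generated by giving the inputs i.i.d. continuous *arrival times*. The effects sum to $\mathbb Vf$. For nonconstant $f\in L^2_A$, the *inert share* is

$$\ell(f)=\frac{1}{\mathbb Vf}\sum_{j\in B}S_j(f).$$

We write $S_j^A(f)$ for the Shapley effects computed after deleting the inert inputs, and set $S_j^A(f)=0$ for $j\in B$.

### 2.2 Partial maximal correlation

Let $\rho(\mu)$ be the smallest number $\rho$ such that

$$\|(E_{P\cup B}-E_P)g\|\le\rho\,\|g-E_Pg\|\qquad\text{for all }P\subseteq[p],\ g\in L^2_{P\cup A}.\tag{1}$$

This is the largest maximal correlation between the two blocks after conditioning on some of the inputs. It vanishes exactly when $X_A$ and $X_B$ are independent, and it places no restriction on the distribution within either block. Il Idrissi et al. (2025) use such angles between subspaces in sensitivity analysis. Section 4.3 shows why the conditioning is needed.

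For a Gaussian vector with covariance matrix $\Sigma$, the number $\rho(\mu)$ is the first canonical correlation

$$r(\Sigma)=\|\Sigma_{AA}^{-1/2}\Sigma_{AB}\Sigma_{BB}^{-1/2}\|.$$

Indeed, maximal and first canonical correlations agree for Gaussian vectors, by expansion in Hermite polynomials (Lancaster, 1957). Conditioning amounts to inverting $\Sigma$, taking a principal submatrix, and inverting again. Inversion preserves $r$, as one sees in canonical coordinates, and taking a principal submatrix cannot increase it.

## 3 Main results

### 3.1 Bounds in finite dimension

Define the Landau constants

$$G_N=\sum_{r=0}^{N-1}a_r^2,\qquad a_r=4^{-r}\binom{2r}{r}.$$

Since $a_r^2\le1/(\pi r)$ for $r\ge1$, we have $G_N\le\frac43+\frac1\pi\log N$.

**Theorem 1.** *Let $\rho(\mu)\le\rho$ and $f\in L^2_A$ with $\mathbb Vf=1$.*

*(a) Every ordering satisfies $\sum_{j\in B}\|\Delta_jf\|^2\le\rho^2G_m^2$. In particular, $\ell(f)\le\rho^2G_m^2$.*

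*(b) The full and reduced Shapley effects satisfy*

$$\sum_{j=1}^p\Big\{\sqrt{S_j(f)}-\sqrt{S_j^A(f)}\Big\}^2\le\rho^2(1+G_d^2).$$

For example, with 250 active inputs the inert share is at most $10\rho^2$, however many inert inputs there are. Part (b) controls the error from replacing a computation over $2^p$ subsets by one over $2^d$ subsets, which needs only the distribution of $X_A$.

These bounds pass to a Bayesian metamodel for a regression function $f_0$. Jeong and Ročková (2023) give conditions under which BART satisfies the hypothesis below.

**Corollary 1.** *Let $\rho(\mu)\le\rho$ and $f_0\in L^2_A$. Suppose the posterior probability of $\|f-f_0\|\le\epsilon_n$ tends to one. Then so does the posterior probability of*

$$\Big\{\sum_{j\in B}S_j(f)\Big\}^{1/2}\le\rho\,G_m(\mathbb Vf_0)^{1/2}+\epsilon_n.$$

### 3.2 The largest inert share

Let $\Lambda(\rho,d,p)$ be the supremum of $\ell(f)$ over all $\mu$ with $\rho(\mu)\le\rho$ and all nonconstant $f\in L^2_A$. The following is our main result.

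**Theorem 2.** *Let $\lambda=\min\{\rho\log m/(2\pi),\,\pi/2\}$. As $m\to\infty$,*

$$\Lambda(\rho,d,p)=\{1+o(1)\}\sin^2\lambda,$$

*uniformly in $\rho\in(0,1]$ and in the size of the larger block. The same holds if the supremum is restricted to Gaussian linear models.*

Hence, as $m\to\infty$, the largest inert share tends to zero if and only if $\rho\log m\to0$. It tends to one if and only if $\liminf\rho\log m\ge\pi^2$. A large inert share is a property of the estimand, so a consistent estimator will reproduce it.

### 3.3 The role of collinearity

Under a Gaussian copula, weakly correlated inert inputs can receive a large share only if they are nearly collinear among themselves.

**Theorem 3.** *For Gaussian $X$, let $\kappa$ be the condition number of the correlation matrix of $X_B$.*

*(a) If $\rho(\mu)\le\rho$, then every nonconstant $f\in L^2_A$ satisfies*

$$\ell(f)\le\rho^2(4+\log\kappa)^2.$$

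*(b) There are an absolute constant $C$ and Gaussian linear models with $\rho(\mu)\le\rho$ and $\log\kappa\le C/\rho$ whose inert share tends to one as $\rho\to0$.*

Part (a) involves neither the dimensions nor the correlations among the active inputs. Part (b) shows that $\log\kappa$ cannot be replaced by a function of smaller order.

## 4 Examples

Sections 4.1 and 4.2 together prove the lower bound in Theorem 2.

### 4.1 An alternating ordering

Fix $\rho\in(0,1)$ and let $\beta=\pi^{-1}\operatorname{artanh}\rho$. Write $(1-z)^{-\mathrm i\beta}=\sum_{r\ge0}b_rz^r$. With independent standard Gaussian variables $\xi_s,\eta_s$, define real variables $U_t,W_t$ by

$$U_t+\mathrm iW_t=\sum_{s=1}^tb_{t-s}(\xi_s+\mathrm i\eta_s),\qquad t=1,\dots,k.\tag{2}$$

This is fractional integration of imaginary order. The $U_t$ will be active and the $W_t$ inert.

We first bound the correlation. On the unit disk, $|(1-z)^{\pm\mathrm i\beta}|\le e^{\pi\beta/2}$. The triangular Toeplitz matrix in (2) and its inverse have these two functions as symbols, so both have norm at most $e^{\pi\beta/2}$. The covariance matrix of $(U,W)$ therefore has its eigenvalues in $[e^{-\pi\beta},e^{\pi\beta}]$.

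Let $u$ and $w$ be linear forms in $U$ and $W$, respectively, with unit variances and correlation $r$. The coefficient vectors of $u+w$ and $u-w$ have equal length, so $(1+r)/(1-r)\le e^{2\pi\beta}$. Thus the canonical correlation is at most $\tanh(\pi\beta)=\rho$.

Now let $F=U_1+\dots+U_k$. Summing (2) gives

$$F=\operatorname{Re}\sum_{s=1}^kc_{k-s}(\xi_s+\mathrm i\eta_s),\qquad c_r=b_0+\dots+b_r=\prod_{j=1}^r\Big(1+\frac{\mathrm i\beta}{j}\Big).$$

Since $b_0=1$, the innovations in the ordering $U_1,W_1,U_2,W_2,\dots$ are $\xi_1,\eta_1,\xi_2,\eta_2,\dots$. In this ordering the variables $W_t$ receive the share

$$\ell_k=\frac{\sum_{r<k}(\operatorname{Im}c_r)^2}{\sum_{r<k}|c_r|^2}.$$

We have $1\le|c_r|^2\le e^{2\beta^2}$. For $\beta\le1$, we also have $\arg c_r=\sum_{j\le r}\arctan(\beta/j)=\beta\{\log r+O(1)\}$. Suppose that $k\to\infty$ and $\beta\log k=\{1+o(1)\}\lambda$, where $\lambda\in(0,\pi/2]$ may vary. Keeping only the terms with $r\ge k/\log k$ in the numerator gives

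$$\ell_k\ge\{1-o(1)\}\sin^2\lambda.\tag{3}$$

### 4.2 Forcing the ordering

A uniformly random ordering is rarely the alternating one. We now recode each block so that almost every ordering reveals the variables in (2) alternately. The device is a real-valued analogue of the polynomial secret sharing of Shamir (1979).

By monotonicity of $\Lambda$ in $\rho$, we may assume $\rho\log m\le\pi^2$. Take

$$k=\lfloor\sqrt m/\log m\rfloor,\qquad\gamma=\frac1{4(2k+1)}.$$

Then $\beta\log k=\{1+o(1)\}\lambda$. Form a list $\zeta_1,\dots,\zeta_d$ with $U_t$ in position $\lceil d(2t-1)/(2k+1)\rceil$. Form a list $\zeta'_1,\dots,\zeta'_{p-d}$ with $W_t$ in position $\lceil(p-d)2t/(2k+1)\rceil$. Fill the other positions with independent standard Gaussian variables. For $\varepsilon>0$, let the active and inert inputs be, respectively,

$$\sum_{r=1}^{d}\zeta_r(\varepsilon j)^{r-1}\quad(1\le j\le d),\qquad\sum_{r=1}^{p-d}\zeta'_r(\varepsilon j)^{r-1}\quad(1\le j\le p-d).\tag{4}$$

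Each block consists of closely spaced readings of a random polynomial. Vandermonde matrices are invertible, so $F$ is linear in the active inputs and the canonical correlation is unchanged.

Take any $n$ active inputs. As $\varepsilon\to0$, their divided differences of orders $0,\dots,n-1$ converge to $\zeta_1,\dots,\zeta_n$. The same holds for the inert block. The limiting variables are jointly linearly independent, so the projections converge:

$$E_PF\longrightarrow E\big[F\mid\zeta_1,\dots,\zeta_{|P\cap A|},\ \zeta'_1,\dots,\zeta'_{|P\cap B|}\big]\quad\text{in }L^2.$$

In the limit, the $n$th active arrival reveals $\zeta_n$ and the $n$th inert arrival reveals $\zeta'_n$. The filler variables explain no variance.

Use uniform arrival times on $[0,1]$. By the Dvoretzky–Kiefer–Wolfowitz inequality, both blocks' empirical distribution functions are within $\gamma$ of the identity with probability at least $1-4e^{-2m\gamma^2}=1-o(1)$. On this event, $U_t$ is revealed within $\gamma$ of time $(2t-1)/(2k+1)$, and $W_t$ is revealed within $\gamma$ of time $2t/(2k+1)$. The ordering is then the alternating one. By (3),

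$$\lim_{\varepsilon\to0}\ell(F)\ge\{1-o(1)\}\ell_k\ge\{1-o(1)\}\sin^2\lambda.$$

### 4.3 Unconditional correlation is not enough

Let $X_1$ and $X_3$ be independent and uniform on $\{0,1\}^N$, and let $X_2=(-1)^{X_1\cdot X_3}$. Take $A=\{1,2\}$ and $f=X_2$. A centered function $g(X_3)$ has conditional expectation $\hat g(X_1)X_2$ given $X_A$, where $\hat g$ denotes its Walsh coefficients. By Parseval's identity, the unconditional maximal correlation between the blocks is $2^{-N/2}$. Yet the ordering $1,3,2$ alone gives $\ell(f)\ge(1-2^{-N})/6$.

## 5 Discussion

This article identifies $\rho\log m$ as the quantity that governs how much variance inert inputs can receive. For dimensions in the hundreds, Theorem 1 supports reading Shapley effects as nearly sparse, provided the correlation between the two blocks is small. This condition concerns the whole blocks and is stronger than small pairwise correlations. No such guarantee holds uniformly in the dimension.

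Theorem 2 is a worst-case statement. For small $\rho$, a share near one needs exponentially many inputs in $1/\rho$, and under a Gaussian copula it also needs an exponentially large condition number. We have not found the best constant in Theorem 3. Nor do we know whether a bound on the condition number of the active block can replace the bound on $\kappa$. Such a result would be useful when $d$ is much smaller than $p$, since the active block is then easier to examine.

---

# SUPPLEMENTARY MATERIAL

## A Preliminaries for proofs

Throughout, $\rho(\mu)\le\rho$. The first lemma applies the classical square-root factorization of the summation matrix (see Bennett, 1977) to conditional expectations.

**Lemma 1.** *Let $P_0\subseteq\dots\subseteq P_N$ with $P_N\setminus P_0\subseteq A$, and let $g\in L^2_{P_N}$. Suppose $w_0,\dots,w_{N-1}$ are mutually orthogonal, with $w_i\in L^2_{P_i\cup B}$ and $\langle w_i,g-E_{P_i}g\rangle=\|w_i\|^2$. Then*

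$$\sum_i\|w_i\|^2\le\rho^2G_N^2\|g\|^2.$$

*Proof.* Let $g_k=(E_{P_k}-E_{P_{k-1}})g$. For $0\le c<N$, put

$$\tilde w_c=\sum_{i\le c}a_{c-i}w_i,\qquad\tilde g_c=\sum_{k>c}a_{k-1-c}\,g_k.$$

Since $\sum_ra_rz^r=(1-z)^{-1/2}$, we have $\sum_{c=i}^{k-1}a_{c-i}a_{k-1-c}=1$ whenever $i<k$. Hence

$$\sum_i\|w_i\|^2=\sum_{i<k}\langle w_i,g_k\rangle=\sum_c\langle\tilde w_c,\tilde g_c\rangle.$$

Now $\tilde w_c\in L^2_{P_c\cup B}$, $\tilde g_c\in L^2_{P_c\cup A}$, and $E_{P_c}\tilde g_c=0$. So (1) gives $\langle\tilde w_c,\tilde g_c\rangle\le\rho\|\tilde w_c\|\|\tilde g_c\|$. By orthogonality,

$$\sum_c\|\tilde w_c\|^2\le G_N\sum_i\|w_i\|^2,\qquad\sum_c\|\tilde g_c\|^2\le G_N\|g\|^2.$$

The Cauchy–Schwarz inequality completes the proof. ∎

For the next two lemmas, fix distinct arrival times $\tau_1,\dots,\tau_p$. For $s,t\in[-\infty,\infty]$, define

$$P(s,t)=\{j\in A:\tau_j\le s\}\cup\{j\in B:\tau_j\le t\},\qquad E_{s,t}=E_{P(s,t)}.$$

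For $I=(a,b]$, let $\mathcal U_I$ be the range of the projection $E_{b,a}-E_{a,a}$. It is contained in the range of $E_{b,b}-E_{a,a}$, and these larger ranges are orthogonal for disjoint intervals. The space $\mathcal U_{(-\infty,\infty]}$ consists of the centered functions in $L^2_A$.

**Lemma 2.** *Let $a=t_0<\dots<t_N=b$ and $g\in\mathcal U_{(a,b]}$. If $u_i$ is the projection of $g$ onto $\mathcal U_{(t_{i-1},t_i]}$, then*

$$\Big\|g-\sum_{i=1}^Nu_i\Big\|\le\rho\,G_N\|g\|.$$

*Proof.* The difference equals $\sum_{i=1}^Nw_i$, where $w_i=(E_{t_i,t_i}-E_{t_i,t_{i-1}})g$. The $w_i$ are orthogonal, and $w_N=0$. Set $w_0=0$ and $P_i=P(t_i,a)$. Then $w_i\in L^2_{P_i\cup B}$ and $w_i\perp L^2_{P_i}$, so Lemma 1 applies. ∎

Now delay every active input by $\sigma\ge0$, and let $\Gamma_\sigma=\sum_{j\in B}\Delta_j$ for the resulting ordering. This is an orthogonal projection. The next lemma shows that averaging over the delay removes the logarithm at time scales shorter than the range of delays.

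**Lemma 3.** *Let $g=\sum_Ig_I$, where $g_I\in\mathcal U_I$ and the $I$ are finitely many consecutive intervals of length $h$. Then*

$$\frac1h\int_0^h\|\Gamma_\sigma g\|^2\,d\sigma\le4\rho^2\|g\|^2.$$

*Proof.* For $j\in B$, let $D_j(s)=E_{s,\tau_j}-E_{s,\tau_j-}$. Apart from finitely many $\sigma$, the delayed ordering has $\Delta_j=D_j(\tau_j-\sigma)$.

Let $I=(a,b]$. If $\tau_j\le a$ and $s\le a$, then $D_j(s)g_I=0$ because $E_{a,a}g_I=0$. If $\tau_j>a$ and $s\ge b$, then $D_j(s)g_I=0$ because $g_I\in L^2_{P(b,a)}$. Therefore, for $0\le\sigma\le h$,

$$D_j(\tau_j-\sigma)g_I=0\quad\text{unless }a<\tau_j\le b+h.\tag{5}$$

For each $j$, at most two intervals satisfy this condition. Substituting $s=\tau_j-\sigma$ gives

$$\int_0^h\|\Gamma_\sigma g\|^2\,d\sigma\le2\sum_{I=(a,b]}\int_{a-h}^b\ \sum_{j\in B:\,\tau_j>a}\|D_j(s)g_I\|^2\,ds.$$

For fixed $s$, the innermost sum is $\|(E_{s,\infty}-E_{s,a})g_I\|^2$, which is at most $\rho^2\|g_I\|^2$ by (1). Each integral is over a range of length $2h$, and $\sum_I\|g_I\|^2=\|g\|^2$. ∎

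## B Proofs of results in main text

In the upper bounds of Theorems 1–3, we take $f$ to be centered with $\|f\|=1$.

### B.1 Bounds in finite dimension

*Proof of Theorem 1.* (a) Fix an ordering. An inert input that follows all the active inputs contributes zero. Let $P_0\subset\dots\subset P_{N-1}$ be the distinct sets of active predecessors of the other inert inputs, and let $P_N=A$. Then $N\le m$. Let $w_i$ be the sum of $\Delta_jf$ over the inert inputs whose set of active predecessors is $P_i$. These vectors are orthogonal, with $w_i\in L^2_{P_i\cup B}$ and $w_i\perp L^2_{P_i}$. Lemma 1 gives the result.

(b) Fix an ordering, and now let $P_i$ consist of the first $i$ active inputs. Let $i(j)$ be the number of active inputs among $j$ and its predecessors, and put

$$y_j=\Delta_j(f-E_{P_{i(j)}}f).$$

This vanishes when $i(j)=d$. Lemma 1 with $w_i=\sum_{j:\,i(j)=i}y_j$ gives $\sum_j\|y_j\|^2\le\rho^2G_d^2$.

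For inert $j$, we have $\Delta_jf=y_j$, and we set $e_j=0$. For active $j$, let $e_j=(E_{P_{i(j)}}-E_{P_{i(j)-1}})f$. If $Q$ is the set of all predecessors of $j$, then

$$\Delta_jf-e_j=y_j-E_Qe_j.$$

The two terms on the right are orthogonal. Since $Q\subseteq P_{i(j)-1}\cup B$, condition (1) gives $\|E_Qe_j\|\le\rho\|e_j\|$. Thus

$$\sum_j\|\Delta_jf-e_j\|^2\le\rho^2(G_d^2+1).$$

Finally, $S_j^A(f)=\mathbb E\|e_j\|^2$, so the triangle inequality bounds the $j$th term in (b) by $\mathbb E\|\Delta_jf-e_j\|^2$. ∎

*Proof of Corollary 1.* The map $f\mapsto\{\sum_{j\in B}S_j(f)\}^{1/2}$ is a seminorm bounded by $\|f\|$. Apply it to $f=f_0+(f-f_0)$ and use Theorem 1(a). ∎

### B.2 The largest inert share

*Proof of Theorem 2.* Section 4 proves the lower bound. The upper bound is trivial if $\rho\log m\ge\pi^2$, so assume $\rho\log m<\pi^2$.

Use standard Gaussian arrival times, and let $h=1/(\sqrt m\log m)$. Cover $(-2\log m,\,2\log m]$ by as few consecutive intervals of length $h$ as possible, and add the two remaining unbounded intervals. This gives a partition $\mathcal I$ of the line into $k$ intervals, with $\log k=\{\frac12+o(1)\}\log m$.

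*Step 1: long time scales.* Let $N=\lceil\exp\sqrt{\log m}\,\rceil$ and $L=\lceil\log k/\log N\rceil$. Then $\rho G_N\to0$. The partition $\mathcal I$ is reached from the whole line by $L$ refinements, each of which splits every interval into at most $N$ parts. Let $\mathcal V_l$ be the orthogonal sum of the spaces $\mathcal U_I$ after $l$ refinements, so that $f\in\mathcal V_0$.

By Lemma 2, every $g\in\mathcal V_l$ is within $\rho G_N\|g\|$ of $\mathcal V_{l+1}$. Here the errors from different intervals $(a,b]$ are orthogonal, because each lies in the range of $E_{b,b}-E_{a,a}$. Projecting successively onto $\mathcal V_1,\dots,\mathcal V_L$ therefore turns $f$ through an angle of at most

$$L\arcsin(\rho G_N)=\{1+o(1)\}\frac{\rho\log k}{\pi}=\{1+o(1)\}\lambda.$$

Let $\theta$ be the minimum of this number and $\pi/2$. The projection $g=\sum_{I\in\mathcal I}g_I$ of $f$ onto $\mathcal V_L$ satisfies $\|g\|\le1$ and $\|f-g\|\le\sin\theta$.

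*Step 2: short time scales.* Choose a block of size $m$, and let $\Omega$ be the event that all its arrival times lie in $[-\log m,\log m]$. Then $\Pr(\Omega^c)\le2me^{-(\log m)^2/2}\to0$.

On $\Omega$, the two unbounded intervals contribute nothing to $\Gamma_\sigma g$ for $\sigma\le h$. If the chosen block is active, their components $g_I$ are zero. If it is inert, the claim follows from (5), whose proof does not use the length of $I$. Lemma 3 and the triangle inequality now give

$$\frac1h\int_0^h\|\Gamma_\sigma f\|^2\,d\sigma\le(\sin\theta+2\rho)^2\qquad\text{on }\Omega.\tag{6}$$

*Step 3: removing the delay.* Delaying the active inputs produces the same ordering as advancing the inert inputs. So the delayed ordering is obtained by shifting only $m$ Gaussian variables, each by an amount of size $\sigma\le h$. Its distribution is within total variation distance $h\sqrt m=1/\log m$ of the uniform distribution.

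The quantity $\|\Gamma_\sigma f\|^2$ depends only on this ordering, and it lies in $[0,\rho^2G_m^2]$ by Theorem 1(a). Taking expectations and using (6) yields

$$\ell(f)\le(\sin\theta+2\rho)^2+\Big\{\Pr(\Omega^c)+\frac1{\log m}\Big\}\rho^2G_m^2.$$

Since $\sin\lambda\ge2\lambda/\pi=\rho\log m/\pi^2$, we have $\rho=o(\sin\lambda)$, $\rho G_m=O(\sin\lambda)$, and $\sin\theta=\{1+o(1)\}\sin\lambda$. All these estimates are uniform in $\rho$, $\mu$, $f$ and the size of the larger block. ∎

### B.3 Gaussian copulas

*Proof of Theorem 3(a).* The bound is trivial for $\rho>1/2$, so assume $\rho\le1/2$. Standardize the inputs and let $K=\lceil2\kappa\rceil\le3\kappa$.

For $Q\subseteq A$, the covariance matrix of $X_B$ given $X_Q$ lies between $(1-\rho^2)\Sigma_{BB}$ and $\Sigma_{BB}$. Its eigenvalues therefore lie in $[v,Kv]$ for some $v>0$ that does not depend on $Q$. Further conditioning takes a principal submatrix of the inverse. Hence the same range applies to $X_{B\setminus P}$ given $X_P$, for every $P$.

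*Step 1: the rate at which inert inputs receive variance.* We claim that every $g$ satisfies

$$R_P(g):=\sum_{j\in B\setminus P}\|(E_{P\cup\{j\}}-E_P)g\|^2\le K\,\|(E_{P\cup B}-E_P)g\|^2.\tag{7}$$

The conditional correlation matrix of $X_{B\setminus P}$ has norm at most $K$. So do its entrywise positive integer powers, because entrywise multiplication by a correlation matrix is a contraction. Expand $g_j=(E_{P\cup\{j\}}-E_P)g$ in Hermite polynomials conditionally on $X_P$. This gives $\|\sum_jg_j\|^2\le KR_P(g)$, as in Guo and Zhang (2022). Since $R_P(g)=\langle\sum_jg_j,(E_{P\cup B}-E_P)g\rangle$, the Cauchy–Schwarz inequality proves (7).

Use standard exponential arrival times. Suppose $g$ depends on these times only through the active times and the inert arrivals up to time $a$. Each remaining inert input arrives at unit rate, so

$$\mathbb E\sum_{j\in B:\,a<\tau_j\le b}\|\Delta_jg\|^2=\int_a^b\mathbb E\,R_{P(t,t)}(g)\,dt.\tag{8}$$

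*Step 2: arrivals up to time $K$.* Divide $(0,K]$ into $K^2$ intervals of length $1/K$, and add $(K,\infty]$. With $N=K^2+1$, Lemma 2 writes $f$ as $\sum_iu_i$ plus a remainder of norm at most $\rho G_N$.

We have $\Delta_ju_i=0$ unless $\tau_j$ lies in the $i$th interval. On that interval, (8) applies to $u_i$, and (1) and (7) give $R_{P(t,t)}(u_i)\le K\rho^2\|u_i\|^2$. Since $\sum_i\|u_i\|^2\le1$, the triangle inequality yields

$$\mathbb E\sum_{j\in B:\,\tau_j\le K}\|\Delta_jf\|^2\le\rho^2(1+G_N)^2.$$

*Step 3: arrivals after time $K$.* Fix $Q\subseteq A$ and let $\phi=E_{Q\cup B}f$. Condition on $X_Q$ and use canonical coordinates for $X_{A\setminus Q}$ and $X_B$. The Hermite component of $\phi$ of degree $r$ has norm at most $\rho^r$ times that of the corresponding component of $f$. Returning to the original coordinates gives

$$\sum_{j\in B}\|\partial_j\phi\|^2\le v^{-1}\sup_{r\ge1}r\rho^{2r}=\rho^2/v.$$

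If $P\cap A=Q$, then (7) and the Gaussian Poincaré inequality give

$$R_P(f)\le K\|\phi-E_P\phi\|^2\le K^2v\sum_{j\in B\setminus P}\|\partial_j\phi\|^2.$$

Each inert input is absent at time $t$ with probability $e^{-t}$, independently of the active arrivals. Hence $\mathbb E\,R_{P(t,t)}(f)\le K^2e^{-t}\rho^2$. By (8), the arrivals after time $K$ contribute at most $K^2e^{-K}\rho^2\le\rho^2$.

Finally, $N\le10\kappa^2$ gives $G_N\le2.1+\log\kappa$. Therefore

$$\ell(f)\le\rho^2\{1+(3.1+\log\kappa)^2\}\le\rho^2(4+\log\kappa)^2.\qquad∎$$

*Proof of Theorem 3(b).* Use (2) with $k=\lceil e^{\pi/(2\beta)}\rceil$. By (3), $\ell_k\to1$ as $\rho\to0$. Put $\gamma=1/\{4(2k+1)\}$ and $s_t=2t/(2k+1)$. Keep the active block in (4), and work in the limit $\varepsilon\to0$. Replace the inert block by $k$ groups of $q$ inputs, of which the $t$th is

$$q^{-1/2}\big(\gamma^2W_t\mathbf 1+H_t\chi_t\big)+\gamma^4\nu_t.$$

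Here $\chi_t$ and $\nu_t$ are standard Gaussian vectors, independent of each other and of everything else, and $H_t$ is a fixed $q\times\lfloor s_tq\rfloor$ matrix. The inert inputs are functions of $W$ and independent noise, so $\rho(\mu)\le\rho$.

For predicting $F$, observing a subset $J$ of the $t$th group is equivalent to observing $W_t$ with independent Gaussian noise of precision

$$\omega_t=\gamma^4q^{-1}\,\mathbf 1^{\top}\big(q^{-1}H_{t,J}H_{t,J}^{\top}+\gamma^8I\big)^{-1}\mathbf 1,$$

where $H_{t,J}$ consists of the rows in $J$. This precision is nondecreasing in $J$.

Draw the entries of the $H_t$ as independent standard Gaussian variables, use uniform arrival times, and let $d,q\to\infty$ with $k$ fixed. We use the following bound (Davidson and Szarek, 2001, Theorem II.13). For $n_1\le n_2$, the singular values of an $n_1\times n_2$ standard Gaussian matrix all lie within $\sqrt{n_1}+x$ of $\sqrt{n_2}$ with probability at least $1-2e^{-x^2/2}$.

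With probability tending to one, the following statements hold for every $t$.

1. We have $\|H_t\|\le3\sqrt q$, and $U_t$ is revealed within $\gamma$ of time $(2t-1)/(2k+1)$.
2. At time $s_t-\gamma$, the smallest singular value of $q^{-1/2}H_{t,J}$ exceeds $\gamma/2$, since $\sqrt{s_t}-\sqrt{s_t-\gamma}>\gamma/2$. Thus $\omega_t\le4\gamma^2$.
3. At time $s_t+\gamma$, the null space of $H_{t,J}^\top$ is a uniformly random subspace of dimension $\{\gamma+o(1)\}q$. The projection of $\mathbf 1$ onto it has squared length at least $\gamma q/2$. Thus $\omega_t\ge1/(2\gamma^3)$.

By Fubini's theorem, we can fix the matrices so that these statements still hold with probability tending to one over the arrival times.

On this event no $U_s$ is revealed during any window $(s_t-\gamma,s_t+\gamma]$. All the variance explained during a window therefore goes to inert inputs. At either end of a window, compare the available information with the corresponding stage of the alternating ordering. Each $W_s$ that should be known is observed with noise variance at most $2\gamma^3$. Each of the others is observed with precision at most $4\gamma^2$.

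For small $\rho$, the covariance matrix of $(U,W)$ has its eigenvalues in $[1/2,2]$. By the Gaussian conditioning formulas, the two discrepancies change the conditional covariance matrix of $U$ by $O(\gamma^2)$ in operator norm. They therefore change the explained variance by $O(\gamma^2)\mathbb VF$. Summing over the $k$ windows, the inert inputs receive a share of at least $\ell_k-O(k\gamma^2)$, which tends to one. Choosing $d$ and $q$ large, and then $\varepsilon$ small, gives $\ell(F)\to1$.

The covariance matrix of the inert block has its eigenvalues in $[\gamma^8,11]$. Hence $\kappa\le(11/\gamma^8)^2$, and $\log\kappa=O(\log k)=O(1/\rho)$. ∎
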